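\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remarks}{Remarks}

\newcommand{\Hil}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dHS}{\mathrm d_{\mathrm{HS}}}
\newcommand{\Zs}{\mathfrak Z^*}
\newcommand{\Zh}{\widehat{\mathfrak Z}}
\newcommand{\Fs}{\mathfrak F^*}
\newcommand{\Fh}{\widehat{\mathfrak F}}
\newcommand{\muh}{\widehat\mu}
\newcommand{\sh}{\widehat\sigma}
\newcommand{\Rate}{\mathcal R}
\newcommand{\App}{\mathcal A}
\DeclareMathOperator{\Ra}{Ra}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
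\DeclareMathOperator{\PCA}{PCA}

\title{Sharp rates for sampled functional PCA\\
with growing rank and unequal signal strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functional PCA when $n$ random curves, generated by $r$ components in a
ball of a reproducing kernel Hilbert space, are each seen through $m$ noisy linear
measurements. Amini and Wainwright bounded the error of a regularized estimator of
the principal subspace, assuming components of comparable strength, small noise
and a known radius. We remove these assumptions and improve their bound by a
factor of order at least $r$, for every kernel and every sampling operator. The
new bound is a sum of $r$ bias--variance trade-offs, one for each component at its
own noise level. It is attained by a polynomial-time estimator that is given
neither the radius, nor the signal strengths, nor the noise variance, and that
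loses no logarithmic factor. Under a norm-equivalence condition, and provided the
ball leaves room for $2r$ components, we prove matching lower bounds. They
determine the minimax risk, in the sampled domain and in $L^2$, jointly in the
sample sizes, rank, radius, kernel spectrum, noise level and all $r$ signal
strengths.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is the usual first step in the analysis of a
sample of curves~\cite{RS05}. The curves themselves are rarely available. What is
recorded is a finite list of noisy measurements of each one, such as its values on
a grid or its first few coefficients in a basis. The components must then be
recovered by combining information across curves with some form of smoothing. When
there are many components, their variances typically differ by orders of
magnitude, and the amount of smoothing suited to one of them is not suited to
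another.

Amini and Wainwright~\cite{AW12} gave a general formulation of this problem. In
their model, $r$ components with strengths $s_1\ge\dots\ge s_r$ lie in a ball of
radius $\rho$ in a reproducing kernel Hilbert space (RKHS) $\Hil$, and each of $n$
curves is observed through a linear map $\Phi:\Hil\to\R^m$, in Gaussian noise of
variance $\sigma^2$. Their main theorem bounds the error in the principal subspace
by a critical radius computed from the eigenvalues $\muh_k$ of $\Phi\Phi^*$. For
polynomially decaying eigenvalues they show that its scaling in $(m,n)$ is
optimal. They leave aside the dependence on $r$ and $\rho$, and they require
$s_r^2\ge s_1^2/2$ together with two upper bounds on the noise level.

Our aim is to find the dependence of the risk on all of these parameters at once.
We show that the squared Hilbert--Schmidt error can be made of the order
\begin{equation}\label{eq:intro}
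\sum_{j=1}^r\min\Bigl\{1,\ \min_{k\ge r}\bigl(k\tau_j^2+\rho^2\muh_{k+1}\bigr)\Bigr\},
\qquad
\tau_j^2:=\frac{\sigma^2(\sigma^2+s_j^2)}{n s_j^4},
\end{equation}
with no restriction on the strengths, the noise level or the decay of the
eigenvalues. Some components may be too weak to be estimated at all, and the
others are still charged only their own terms. Where the theorem of~\cite{AW12}
applies, \eqref{eq:intro} is smaller than its bound by a factor of order at least
$r$. For Sobolev smoothness $\alpha$, the factor $r^{(6\alpha+1)/(2\alpha+1)}$ in
that bound becomes $r$. We prove matching lower bounds, and we identify the
additional error incurred in passing from $\R^m$ back to $L^2$.

The estimator is different from the $M$-estimator of~\cite{AW12}. It sweeps
through dyadic blocks of coordinates from the roughest to the smoothest, carrying
an $r$-dimensional summary of the blocks already seen. Each update is a PCA
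computed from a fresh noisy copy of the data. No threshold, penalty or cut-off is
ever selected, and only $r$ and the eigenvectors of $\Phi\Phi^*$ are required as
input.

Rates for a fixed number of eigenfunctions of discretely observed curves were
obtained by Hall, M\"uller and Wang~\cite{HMW06}, and for a common grid by
Belhakem et al.~\cite{BPRR25} and Bourarach et al.~\cite{BPRR26}. Zhou, Wei and
Yao~\cite{ZWY25} allow the index of the eigenfunction to diverge. The closest
recent work is that of Yan and Yao~\cite{YY26}, who find minimax rates for
principal subspaces of growing dimension. They treat random time points,
polynomially decaying variances and polynomial approximation rates, under growth
conditions on the dimension and with a tuned sieve. Their reconstruction term has
the form that \eqref{eq:intro} takes for time sampling with polynomial decay. They
allow infinitely many components, which we do not. We allow arbitrary strengths,
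kernel spectra and fixed sampling operators, so neither result contains the other.

The quantity $\tau_j^2$ is familiar from the spiked covariance
model~\cite{CMW13,VL13}. Cai, Li and Ma~\cite{CLM21} give entropy bounds for
principal subspaces under a general known constraint, assuming that the spikes are
within a constant factor of one another. Wahl~\cite{W22} gives lower bounds for
unequal eigenvalues in the absence of a constraint. The inner minimum in
\eqref{eq:intro} is the classical risk bound for a truncation estimator over an
ellipsoid; see~\cite{DLM90}.

Several of our tools are borrowed. Making independent copies of Gaussian data by
adding noise is a known device~\cite{N00}. Cai, Ma and Wu~\cite{CMW13} used it in
sparse PCA, along with the idea of estimating the scores from a pilot subspace.
Dyadic blocks are standard in adaptive estimation~\cite{CT01}, and successive
merging of truncated singular value decompositions is used in numerical linear
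algebra~\cite{IO16}. What we add is the observation that a merge at a rough scale
tolerates a very noisy copy, so that all scales together cost only a constant
factor. We also give a rank argument that limits the damage done by directions
which the pilot misses.

Section~\ref{sec:back} sets up the model, and Section~\ref{sec:est} defines the
estimator. Section~\ref{sec:main} states the results and works out their
consequences for two sampling schemes. The main theorem is proved in
Section~\ref{sec:proof}, and Section~\ref{sec:disc} is a short discussion. The
function-space bounds and the lower bounds are proved in the appendices.

\medskip\noindent\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and
operator norms, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The orthogonal
projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $e_j$ is the
$j$th coordinate vector. A standard Gaussian matrix has i.i.d.\ $N(0,1)$ entries.

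\section{Background and problem set-up}\label{sec:back}

This section recalls the framework of~\cite{AW12} and introduces the quantities in
which the rates are expressed.

\subsection{Reproducing kernel Hilbert spaces}

Let $\Hil\subset L^2[0,1]$ be an RKHS with a continuous kernel, so that the
embedding is compact. Let $\Phi:\Hil\to\R^m$ be bounded, linear and onto. The
matrix $K:=\Phi\Phi^*$ has eigenvalues $\muh_1\ge\dots\ge\muh_m>0$ and orthonormal
eigenvectors $u_1,\dots,u_m$. We set $\muh_k=0$ for $k>m$, and let $T_k$ be the
projection onto $\spn\{u_i:k<i\le m\}$.

Put $\|z\|_K^2=z^TK^{-1}z$. Since $\Phi^*K^{-1}\Phi$ is the orthogonal projection
of $\Hil$ onto $\Ra(\Phi^*)$, we have $\|\Phi f\|_K\le\|f\|_\Hil$, with equality
on $\Ra(\Phi^*)$. In particular,
\begin{equation}\label{eq:tail}
\|T_k\Phi f\|^2\le\muh_{k+1}\|\Phi f\|_K^2\le\muh_{k+1}\|f\|_\Hil^2 .
\end{equation}

\subsection{Functional model and observations}

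The unknown functions $f_1,\dots,f_r$ are orthonormal in $L^2$ and satisfy
$\|f_j\|_\Hil\le\rho$. For $s_1\ge\dots\ge s_r>0$ and $\sigma>0$, we observe
\begin{equation}\label{eq:model}
y_i=\sum_{j=1}^r s_j\beta_{ij}\,\Phi f_j+\sigma w_i,\qquad i=1,\dots,n,
\end{equation}
where the $\beta_{ij}\sim N(0,1)$ and $w_i\sim N(0,I_m)$ are all independent.
Write $z_j=\Phi f_j$, $Z=[z_1\cdots z_r]$ and $S=\diag(s_1,\dots,s_r)$. The
targets are $\Zs=\spn\{z_j\}\subset\R^m$ and $\Fs=\spn\{f_j\}\subset L^2$. For
$r$-dimensional subspaces of either space, the loss is
\[
\dHS^2(\mathcal V,\mathcal V')=\|P_{\mathcal V}-P_{\mathcal V'}\|_\HS^2
=2\|(I-P_{\mathcal V})P_{\mathcal V'}\|_\HS^2 .
\]

In \emph{time sampling}, $[\Phi f]_i=f(t_i)/\sqrt m$ and $\sigma^2=\sigma_0^2/m$.
In \emph{basis truncation}, $[\Phi f]_i=\langle\psi_i,f\rangle_{L^2}$ and
$\sigma=\sigma_0$, where $(\mu_i,\psi_i)$ are the eigenpairs of the kernel
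integral operator.

\subsection{Approximation-theoretic quantities}

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the quadratic form
$\|\cdot\|_{L^2}^2$ on the Hilbert space $(\Ker\Phi,\|\cdot\|_\Hil)$, padded with
zeros if necessary. Thus $\nu_1$ is the nullspace width $N_m(\Phi)$
of~\cite{AW12}. The cost of not observing $\Ker\Phi$ will turn out to be
\begin{equation}\label{eq:App}
\App:=\min\Bigl\{r,\ \min_{i\ge0}\bigl(i+r\rho^2\nu_{i+1}\bigr)\Bigr\}.
\end{equation}
For results in $L^2$ and for lower bounds, we use one or both of the following
conditions, with a constant $b\ge1$:
\[
\text{(N1)}\quad\|f\|_{L^2}^2\le b\|\Phi f\|^2,\qquad\quad
\text{(N2)}\quad\|\Phi f\|^2\le b\|f\|_{L^2}^2,\qquad\quad
\text{for all }f\in\Ra(\Phi^*).
\]
The first is condition (B1) of~\cite{AW12}.

\begin{example}\label{ex:basis}
For basis truncation, $\muh_k=\mu_k$ for $k\le m$, $\nu_i=\mu_{m+i}$, and both
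conditions hold with $b=1$.
\end{example}

\begin{example}\label{ex:time}
Consider time sampling at $t_i=i/m$ with the first-order Sobolev kernel
$\min\{s,t\}$. Here $\muh_k^{-1}=4m^2\sin^2\frac{(2k-1)\pi}{4m+2}\asymp k^2$. The
space $\Ra(\Phi^*)$ consists of the piecewise linear interpolants with $f(0)=0$.
On a cell with end values $x$ and $y$, the integral of $f^2$ is
$(x^2+xy+y^2)/(3m)$, so both conditions hold with $b=6$. The nullspace is a direct
sum of $m$ Dirichlet spaces, one for each cell, so
$\nu_1=\dots=\nu_m=(\pi m)^{-2}$.
\end{example}

\section{Estimator and implementation}\label{sec:est}

The estimator has an integer parameter $k_0\in[r,n]$. The default is $k_0=r$, and
larger values serve only to raise the confidence level.

\subsection{Subspace-based estimator}

Let $N=\lfloor n/2\rfloor$. Arrange two disjoint groups of $N$ observations as the
columns of $m\times N$ matrices $Y^0$ and $Y$. The first group is used only to
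compute
\[
\sh^2:=\frac{1}{(m-r)(N-r)}\ \min_{\operatorname{rank}X\le r}\|Y^0-X\|_\HS^2 .
\]
Given positive weights $\pi_i$ with sum one, draw independent standard Gaussian
matrices $G_i$, and form the \emph{copies}
\begin{equation}\label{eq:copies}
Y^{(i)}:=Y+\sh\Bigl(\pi_i^{-1/2}G_i-\sum_l\pi_l^{1/2}G_l\Bigr).
\end{equation}
If $\sh$ were equal to $\sigma$, the copies would share the signal of $Y$ and have
independent noise, of variance $\sigma^2/\pi_i$.

Let $k_\ell=2^\ell k_0$, and let $L$ be the least $\ell\ge0$ with $k_\ell\ge m$.
With $k_{-1}=0$, define the blocks
$\mathcal B_\ell=\spn\{u_k:k_{\ell-1}<k\le\min(k_\ell,m)\}$ for $0\le\ell\le L$.
Given a subspace $\mathcal S\subset\R^m$, a copy $Y'$ and an $N\times N$ matrix
$\Omega\succeq0$, let $\PCA(\mathcal S;Y',\Omega)$ be the span of the top $r$
eigenvectors of the compression of $Y'\Omega Y'^T$ to $\mathcal S$. If
$\dim\mathcal S\le r$, it is $\mathcal S$ itself.

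For a subspace $\mathcal U\subset\R^N$ of dimension at most $r$, the \emph{sweep
guided by $\mathcal U$} uses the matrices
\[
\Omega_\ell:=P_{\mathcal U}+\omega_\ell(I-P_{\mathcal U}),\qquad
\omega_\ell:=\min\{1,\sqrt{k_\ell/N}\},
\]
and consists of two steps.
\begin{enumerate}
\item \emph{Compress.} Take a new copy $Y'$ of weight $1/8$. For every $\ell$, set
$\mathcal C_\ell=\PCA(\mathcal B_\ell;Y',\Omega_\ell)$.
\item \emph{Merge.} Start from $\mathcal V_{L+1}=\{0\}$. For $\ell=L,\dots,0$,
take a new copy $Y'_\ell$ of weight $2^{-\ell/2}/16$, and set
$\mathcal V_\ell=\PCA(\mathcal C_\ell\oplus\mathcal V_{\ell+1};Y'_\ell,\Omega_\ell)$.
\end{enumerate}
Its output is the $r$-dimensional space $\mathcal V_0$.

The estimator makes two sweeps. The first, or \emph{pilot}, is guided by $\{0\}$.
Let $Q\in\R^{m\times r}$ be an orthonormal basis of its output. With a new copy
$Y''$ of weight $1/8$, estimate the span of the scores by
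$\mathcal U=\Ra(Y''^TQ)$. The estimate $\Zh$ is the output of the sweep guided by
this $\mathcal U$. The weights used have sum less than $7/8$, and the remainder is
assigned to one copy that is never used.

\subsection{The functional estimate}

For $\lambda\ge0$, let $\Psi_\lambda=\Phi^*(K+\lambda I)^{-1}$ and
$\Fh_\lambda=\Psi_\lambda\Zh$. This space has dimension $r$, since $\Psi_\lambda$
is injective. The default $\Fh=\Fh_0$ uses minimum-norm interpolation, as
in~\cite{AW12}.

\subsection{Implementation details}

After diagonalizing $K$ and computing $\sh$, the procedure solves at most $4(L+1)$
symmetric eigenvalue problems. Half of them have dimension at most $2r$. This
small dimension also matters statistically. A merge at level $\ell$ is allowed an
error proportional to $k_\ell$, although it takes place in only $2r$ dimensions.
It can therefore use a copy whose weight decreases geometrically in $\ell$.

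\section{Main results}\label{sec:main}

We give upper bounds for $\Zh$, then for $\Fh$, and then lower bounds for both.
Probabilities include the auxiliary randomness in \eqref{eq:copies}.

\subsection{Subspace-based estimation rates}

We require two conditions:
\[
\text{(C1)}\quad r\le\min\{m/2,\,n/4\}\ \text{ and }\ n\ge48;\qquad\quad
\text{(C2)}\quad Z^TZ\succeq\gamma^{-1}I_r\ \text{ for some }\gamma\ge1 .
\]
With $\tau_j$ as in \eqref{eq:intro}, define
\begin{equation}\label{eq:rate}
\epsilon_j^2:=\min\Bigl\{1,\ \min_{k\ge k_0}\bigl(k\tau_j^2+\rho^2\muh_{k+1}\bigr)\Bigr\},
\qquad \Rate(k_0):=\sum_{j=1}^r\epsilon_j^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Under \textup{(C1)} and \textup{(C2)}, there are constants $c,C>0$, depending only
on $\gamma$, such that the following hold for every integer $k_0\in[r,n]$.
\begin{enumerate}
\item[\textup{(a)}] We have
\[
\E\,\dHS^2(\Zh,\Zs)\le C\,\Rate(k_0)\quad\text{and}\quad
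\Prob\bigl[\dHS^2(\Zh,\Zs)\le C\,\Rate(k_0)\bigr]\ge1-2e^{-k_0}.
\]
\item[\textup{(b)}] Let $\eta_j^2:=\min_{k\ge k_0}(k\tau_j^2+\|T_kz_j\|^2)$. If
$\sum_j\eta_j^2\le c$, then with probability at least $1-2e^{-k_0}$,
\[
\dist^2(z_j,\Zh)\le C\eta_j^2\qquad\text{for all }j=1,\dots,r.
\]
\end{enumerate}
\end{theorem}

\begin{remarks}
Part (a) uses the smoothness assumption only through $\|z_j\|_K\le\rho$. Part (b)
does not use it at all. It says that a single subspace approximates each component
as well as the best cut-off for that component would, however much the components
differ in strength and smoothness.
\end{remarks}

We now compare this result with Theorem 1 of~\cite{AW12}. For $s_1=1$ and a small
constant $\kappa\le1$, the conditions there are as follows, where
$\mathcal F(t)^2=\sum_{k\le m}\min\{t^2,r\rho^2\muh_k\}$:
\begin{align*}
&\text{(A1)}\ \ s_r^2\ge\tfrac12,\ \ \sigma^2\le\kappa;
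&&\text{(A2)}\ \ \max_{i,j}|\langle z_i,z_j\rangle-\delta_{ij}|\le\tfrac1{2r};\\
&\text{(A3)}\ \ \sigma\mathcal F(t)\le\sqrt{\kappa n}\,t;
&&\text{(A4)}\ \ r\le\min\{m/2,\ n/4,\ \kappa\sqrt n/\sigma\}.
\end{align*}
Their bound is a constant times $\epsilon_{m,n}^2$, where $\epsilon_{m,n}$ is the
least positive solution of
$\sigma r^{3/2}\mathcal F(\epsilon)\le\kappa\sqrt n\,\epsilon^2$. Condition (A2)
implies (C2) with $\gamma=2$. Since the loss never exceeds $2r$, it is enough to
make the comparison when $\epsilon_{m,n}^2\le r/2$.

\begin{corollary}[Comparison with the critical radius]\label{cor:compare}
Assume \textup{(A1)}, \textup{(A2)} and $\epsilon_{m,n}^2\le r/2$. Then
$x:=n\epsilon_{m,n}^2/(r^2\sigma^2)$ is at least $r$, and
\[
\Rate(k_0)\le 9\,\epsilon_{m,n}^2/r\qquad\text{whenever }r\le k_0\le x .
\]
\end{corollary}

\begin{proof}
Write $\epsilon=\epsilon_{m,n}$, so that $\mathcal F(\epsilon)^2\le x\epsilon^2/r$.
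Since $\rho^2\muh_1\ge\|z_1\|^2\ge1/2$, we have
$\mathcal F(\epsilon)^2\ge\epsilon^2$, and hence $x\ge r$. Each index $k$ with
$\rho^2\muh_k>\epsilon^2/r^2$ contributes at least $\epsilon^2/r$ to
$\mathcal F(\epsilon)^2$, so there are at most $x$ such indices. Now take
$k=\lfloor x\rfloor$ in \eqref{eq:rate}, and use $\tau_j^2\le8\sigma^2/n$.
\end{proof}

The exponent in the failure probability of~\cite{AW12} is of order at most
$\min\{x/r,n\}$. With $k_0=\min\{\lfloor x\rfloor,n\}$, the gain of a factor $r$
therefore costs nothing in the order of that exponent.

\begin{corollary}[Polynomial decay]\label{cor:poly}
Assume \textup{(C1)} and \textup{(C2)}, let $k_0=r$, and suppose that
$\muh_k\le c_1k^{-2\alpha}$ for all $k$. Then, with a constant depending only on
$(\alpha,c_1,\gamma)$,
\begin{equation}\label{eq:poly}
\epsilon_j^2\lesssim\min\Bigl\{1,\ \bigl(\rho^{1/\alpha}\tau_j^2\bigr)^{2\alpha/(2\alpha+1)},\ m\tau_j^2\Bigr\}.
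\end{equation}
The reverse inequality holds if $\muh_k\gtrsim k^{-2\alpha}$ for $k\le m$.
\end{corollary}

\begin{proof}
For $k=\lfloor r/2\rfloor$, (C2) and \eqref{eq:tail} give
$(r-k)/\gamma\le\|T_kZ\|_\HS^2\le r\rho^2\muh_{k+1}$. Hence
$r\lesssim\rho^{1/\alpha}$. If $\rho^{1/\alpha}\tau_j^2\le1$, then
$k^*=(\rho/\tau_j)^{2/(2\alpha+1)}\ge\rho^{1/\alpha}\gtrsim r$, and the choice
$k=\max\{r,\lceil k^*\rceil\}$ gives the second term. The choice $k=m$ gives the
third. Conversely, $k\tau_j^2+\rho^2(k+1)^{-2\alpha}$ is at least a multiple of
the second term for every $k\ge1$, and $k\tau_j^2$ is at least the third for
$k\ge m$.
\end{proof}

\subsubsection{Consequences for time sampling}

Here $\tau_j^2=\frac{\sigma_0^2}{mns_j^2}\bigl(1+\frac{\sigma_0^2}{ms_j^2}\bigr)$.
In the special case (A1), Corollary~\ref{cor:poly} gives
\[
\E\,\dHS^2(\Zh,\Zs)\lesssim
\min\Bigl\{r\Bigl(\frac{\rho^{1/\alpha}\sigma_0^2}{mn}\Bigr)^{2\alpha/(2\alpha+1)},\
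r\,\frac{\sigma_0^2}{n}\Bigr\}.
\]
In Corollary 1 of~\cite{AW12}, the two factors $r$ are
$r^{(6\alpha+1)/(2\alpha+1)}$ and $r^3$. Outside (A1), each component has its own
transition at $m\asymp\sigma_0^2/s_j^2$. Below this point its effective sample
size grows like $nm^2$, and above it like $nm$.

\subsubsection{Consequences for basis truncation}

Here $\tau_j^2=\sigma_0^2(\sigma_0^2+s_j^2)/(ns_j^4)$. Under (A1) the risk is at
most of order $r(\rho^{1/\alpha}\sigma_0^2/n)^{2\alpha/(2\alpha+1)}$. This
improves Corollary 2 of~\cite{AW12} by the factor $r^{4\alpha/(2\alpha+1)}$, and
removes its restriction $m\le n$.

\subsection{Function-based estimation rates}

\begin{theorem}\label{thm:func}
Assume \textup{(C1)} and \textup{(C2)}. Each bound below holds in expectation, and
also with probability at least $1-2e^{-k_0}$, with $C$ depending only on $\gamma$.
\begin{enumerate}
\item[\textup{(a)}] Under \textup{(N1)},
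$\dHS^2(\Fh,\Fs)\le C\{b\,\Rate(k_0)+\App\}$.
\item[\textup{(b)}] Suppose instead that, for some $b\ge1$ and $\lambda>0$, we have
$\|f\|_{L^2}^2\le b(\|\Phi f\|^2+\lambda\|f\|_\Hil^2)$ for all $f\in\Hil$. Then
$\dHS^2(\Fh_\lambda,\Fs)\le Cb\{\Rate(k_0)+r\rho^2\lambda\}$.
\end{enumerate}
\end{theorem}

In the notation of~\cite{AW12}, the hypothesis of (b) holds with
$b\lambda=S_m(\Phi)$. Their Theorem 2 has the additional term $[D_m(\Phi)]^2$, and
a constant that depends on $r$ and $\rho$.

\begin{corollary}[Time sampling and basis truncation]\label{cor:func}
Consider Example~\ref{ex:basis} with $\mu_k\asymp k^{-2\alpha}$, or
Example~\ref{ex:time} with $\alpha=1$. Under \textup{(C1)} and \textup{(C2)}, with
$k_0=r$,
\[
\E\,\dHS^2(\Fh,\Fs)\lesssim\Rate(r)+\App\asymp
\sum_{j=1}^r\min\Bigl\{1,\ \bigl(\rho^{1/\alpha}\tau_j^2\bigr)^{2\alpha/(2\alpha+1)}
+\frac{\rho^2}{m^{2\alpha}}\Bigr\}.
\]
\end{corollary}

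\begin{proof}
In both cases $\nu_i\asymp m^{-2\alpha}$ for $i\le m$, so
$\App\asymp r\min\{1,\rho^2m^{-2\alpha}\}$. The third term in \eqref{eq:poly} can
be dropped, because $m\tau_j^2+\rho^2m^{-2\alpha}$ is at least a multiple of the
second.
\end{proof}

\subsection{Lower bounds}

Let $\mathcal P$ be the set of $L^2$-orthonormal families $(f_1,\dots,f_r)$ with
$\max_j\|f_j\|_\Hil\le\rho$ that satisfy (C2). The infima below run over all
estimators, which may be randomized and may depend on $S$, $\sigma$ and $\rho$.

\begin{theorem}\label{thm:lower}
Assume \textup{(N1)}, \textup{(N2)}, $\gamma\ge2b$ and $\rho^2\muh_{2r}\ge4b$.
There is a constant $c>0$, depending only on $b$, such that for all $n$, $\sigma$
and $S$,
\[
\inf_{\widetilde{\mathfrak Z}}\sup_{\mathcal P}\E\,\dHS^2(\widetilde{\mathfrak Z},\Zs)\ge c\,\Rate(r),
\qquad
\inf_{\widetilde{\mathfrak F}}\sup_{\mathcal P}\E\,\dHS^2(\widetilde{\mathfrak F},\Fs)\ge c\,\{\Rate(r)+\App\}.
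\]
\end{theorem}

\begin{remarks}
(a) Under these conditions and (C1), the two minimax risks are therefore of order
$\Rate(r)$ and $\Rate(r)+\App$, and the default estimator attains both.

(b) If $\muh_k\asymp k^{-2\alpha}$, the condition on the radius reads
$\rho\gtrsim r^\alpha$. By the proof of Corollary~\ref{cor:poly}, the same
condition with a smaller constant is necessary for $\mathcal P$ to be nonempty.

(c) The proof of the first bound also applies with $\|\Phi f\|$ in place of
$\|f\|_{L^2}$, and then $b=1$. Thus, under (C1), for \emph{every} $K$ with
$\rho^2\muh_{2r}\ge4$, the minimax risk over
$\{Z:Z^TZ=I_r,\ \max_j\|z_j\|_K\le\rho\}$ is within universal constant factors of
$\Rate(r)$.
\end{remarks}

\section{Proof of subspace-based rates}\label{sec:proof}

We first control a single PCA step and a single sweep. We then count the
directions that the pilot misses, and bound their effect on the second sweep.

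\subsection{Preliminaries}

Write $Y=M+\sigma W$ with $M=ZSB^T$, where $B\in\R^{N\times r}$ and $W$ are
independent standard Gaussian matrices. By (C1), we have $N\ge\max\{2r,24\}$ and
$r\le k_0\le n\le3N$. These inequalities are used without comment.

Call a nonnegative random variable $\xi$ \emph{tame} if
$(\E\,\xi^{pk_0})^{1/(pk_0)}\le C_p$ for every $p\ge1$, with $C_p$ depending only
on $p$ and $\gamma$. The letter $\xi$ denotes a tame variable that may change from
line to line. By the Cauchy--Schwarz and Minkowski inequalities, tameness is
preserved by products of boundedly many factors, and by sums with deterministic
nonnegative weights of bounded total. No independence is needed. Markov's
inequality gives
\begin{equation}\label{eq:markov}
\Prob[\xi>e^2C_1]\le e^{-2k_0}.
\end{equation}

For a standard Gaussian $a\times a'$ matrix $G$ and a fixed $0\preceq\Omega\preceq I$,
\begin{equation}\label{eq:gauss}
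\|G\|^2\le\xi\,(a+a'+k_0),\qquad
\|G\Omega G^T-\tr(\Omega)I\|\le\xi\bigl\{\sqrt{a+k_0}\,\|\Omega\|_\HS+a+k_0\bigr\}.
\end{equation}
The first bound follows from
$\Prob[\|G\|\ge\sqrt a+\sqrt{a'}+t]\le e^{-t^2/2}$; see~\cite{DS01}. The second
follows from
$\Prob[|g^T\Omega g-\tr\Omega|\ge2\|\Omega\|_\HS\sqrt t+2t]\le2e^{-t}$ for
$g\sim N(0,I)$ \cite[Lemma 1]{LM00}, by a union bound over a $1/4$-net of the unit
sphere with at most $9^a$ points.

The one quantity that we do not treat as tame is
$\zeta:=\max\{1,N\|(B^TB)^{-1}\|\}$. By \cite[Proposition 10.4]{HMT11}, for
$N-r\ge4$ and $t\ge1$,
\[
\Prob\Bigl[\|(B^TB)^{-1}\|^{1/2}\ge\frac{e\sqrt N}{N-r+1}\,t\Bigr]\le t^{-(N-r+1)} .
\]
Hence $\Prob[\zeta\ge4e^2t^2]\le t^{-(N/2+1)}$. Since $N/2+1\ge13$, this gives
\begin{equation}\label{eq:zeta}
\E\,\zeta^6\le C\qquad\text{and}\qquad\Prob[\zeta\ge4e^{10}]\le e^{-n}\le e^{-k_0}.
\end{equation}
The matrix $A=[a_1\cdots a_r]:=B(B^TB)^{-1}S^{-1}$ satisfies
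\begin{equation}\label{eq:dual}
Ma_j=z_j,\qquad A^TA\preceq(\zeta/N)\,S^{-2}.
\end{equation}
Finally, put $t_\ell:=\sigma^2\sqrt{Nk_\ell}$, and note that
\begin{equation}\label{eq:convert}
\frac{\sigma^2k_\ell}{Ns_j^2}\le3k_\ell\tau_j^2,\qquad
\frac{t_\ell}{Ns_j^2}\le\sqrt{3k_\ell}\,\tau_j .
\end{equation}

\begin{lemma}\label{lem:sigma}
We have $|\sh^2/\sigma^2-1|\le\xi\sqrt{k_0/(m+N)}$.
\end{lemma}

\begin{proof}
Take $\sigma=1$, and condition on the signal $M^0$ of $Y^0$. After transposing if
necessary, $Y^0$ is $a\times a'$ with $2r\le a\le a'$ and $k_0\le3a'$. The
residual $\mathrm{RSS}=(a-r)(a'-r)\sh^2$ is the sum of the $a-r$ smallest
eigenvalues of $Y^0Y^{0T}$.

Projecting on the left onto $a-r$ directions that annihilate $M^0$ shows that RSS
is at most a $\chi^2$ variable with $(a-r)a'$ degrees of freedom. Projecting on
the right shows that $Y^0Y^{0T}\succeq GG^T$, for a standard Gaussian
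$a\times(a'-r)$ matrix $G$. Thus $\mathrm{RSS}\ge\|G\|_\HS^2-r\|G\|^2$. Apply the
second bound in \eqref{eq:gauss} to the two $\chi^2$ variables and to $GG^T$. This
gives
\[
|\mathrm{RSS}-(a-r)(a'-r)|\le\xi\bigl\{\sqrt{aa'k_0}+r\sqrt{a'(a+k_0)}\bigr\}
\le\xi\,a\sqrt{a'k_0},
\]
where the last step uses $r\le\min\{a,k_0\}$. Divide by $(a-r)(a'-r)\ge aa'/4$.
\end{proof}

Order the copies as the algorithm uses them. The \emph{past} of a copy is the
$\sigma$-field generated by $B$, $\sh$ and the earlier copies.

\begin{lemma}\label{lem:copy}
A copy of weight $\pi$ can be written as $M+E+\sigma'G$. Here $E$ and $\sigma'$
are determined by its past, $G$ is standard Gaussian and independent of its past,
and
\[
\|E\|^2\le\xi\sigma^2k_0,\qquad\sigma'^2\le\xi\sigma^2/\pi .
\]
\end{lemma}

\begin{proof}
Condition on $(B,\sh)$, which is independent of $W$, and put
$\delta=\sigma^2-\sh^2$. The noise in the copies is i.i.d.\ across matrix
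positions. At each position it is a centered Gaussian vector with covariance
$\sh^2\diag(1/\pi_i)+\delta\mathbf 1\mathbf 1^T$. Let $\bar\pi<1$ be the total
weight of the earlier copies. Gaussian regression on those copies gives the stated
decomposition, with
\[
E=\frac{\delta}{\sh^2+\delta\bar\pi}\sum_{l\text{ earlier}}\pi_l\,(Y^{(l)}-M).
\]
Given $(B,\sh)$, the entries of $E$ are i.i.d.\ centered Gaussian, with variance
\[
\frac{\delta^2\bar\pi}{(1-\bar\pi)\sh^2+\bar\pi\sigma^2}\le\frac{\delta^2}{\sigma^2}.
\]
So \eqref{eq:gauss} and Lemma~\ref{lem:sigma} give
$\|E\|^2\le\xi(m+N)\delta^2/\sigma^2\le\xi\sigma^2k_0$. The conditional variance
$\sigma'^2$ is at most the marginal one, which is
$\sigma^2+\sh^2(1/\pi-1)\le\xi\sigma^2/\pi$.
\end{proof}

The next lemma says that a PCA step discards little signal. It requires no
eigenvalue gap.

\begin{lemma}\label{lem:step}
Let $Y'$ be a copy of weight $\pi$. Let $\mathcal S$ and $0\preceq\Omega\preceq I$
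be determined by its past, with $\dim\mathcal S\le k$ and $\|\Omega\|_\HS^2\le h$
for deterministic $k\ge k_0$ and $h$. If $D$ is the projection onto
$\mathcal S\ominus\PCA(\mathcal S;Y',\Omega)$, then
\[
\|DM\Omega^{1/2}\|^2\le\xi\,\sigma^2\pi^{-1}\bigl(k+\sqrt{kh}\bigr).
\]
\end{lemma}

\begin{proof}
Condition on the past, and use orthonormal coordinates on $\mathcal S$. By
Lemma~\ref{lem:copy}, the projected data are $X=\bar M+\sigma'G$, where
$\bar M=P_{\mathcal S}(M+E)$. Put $\Gamma=\bar M\Omega\bar M^T$ and
$\widehat\Gamma=X\Omega X^T-\sigma'^2\tr(\Omega)I$. Let $\Pi$ project onto
$\Ra(\Omega\bar M^T)$, which has dimension at most $k$. For a unit vector $v$,
\[
2\sigma'|v^T\bar M\Omega G^Tv|\le2\sigma'\|\Omega\bar M^Tv\|\,\|G\Pi\|
\le\tfrac12v^T\Gamma v+2\sigma'^2\|G\Pi\|^2 .
\]
Consequently
$\frac12\Gamma-\vartheta I\preceq\widehat\Gamma\preceq\frac32\Gamma+\vartheta I$,
where, by \eqref{eq:gauss},
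\[
\vartheta:=\sigma'^2\bigl\{2\|G\Pi\|^2+\|G\Omega G^T-\tr(\Omega)I\|\bigr\}
\le\xi\sigma^2\pi^{-1}(k+\sqrt{kh}).
\]
Since $M$ has rank at most $r$, we have $\lambda_{r+1}(\Gamma)\le\|E\|^2$. A unit
vector $v\in\Ra(D)$ therefore satisfies
\[
\tfrac12v^T\Gamma v-\vartheta\le v^T\widehat\Gamma v\le\lambda_{r+1}(\widehat\Gamma)
\le\tfrac32\|E\|^2+\vartheta .
\]
It follows that $\|DM\Omega^{1/2}\|^2\le2(3\|E\|^2+4\vartheta)+2\|E\|^2$, and
Lemma~\ref{lem:copy} completes the proof.
\end{proof}

\begin{lemma}\label{lem:sweep}
In either sweep, let $D_\ell$ project onto
$(\mathcal B_\ell\oplus\mathcal V_{\ell+1})\ominus\mathcal V_\ell$. These
projections are mutually orthogonal, and
\begin{equation}\label{eq:sweep}
\sum_{\ell=0}^LD_\ell=I-P_{\mathcal V_0},\qquad
\sum_{i>\ell}D_i\preceq T_{k_\ell},\qquad
\|D_\ell M\Omega_\ell^{1/2}\|^2\le\xi\sigma^2k_\ell .
\end{equation}
\end{lemma}

\begin{proof}
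By induction, $\mathcal V_{\ell+1}\subset\bigoplus_{i>\ell}\mathcal B_i$. Hence
$D_\ell=P_{\mathcal B_\ell}+P_{\mathcal V_{\ell+1}}-P_{\mathcal V_\ell}$, and the
first two claims follow by telescoping. Orthogonal projections whose sum is a
projection are mutually orthogonal.

Next, $D_\ell$ is the sum of the projections discarded in the compression and in
the merge at level $\ell$. Also
$\|\Omega_\ell\|_\HS^2\le r+N\omega_\ell^2\le2k_\ell$. Apply Lemma~\ref{lem:step}
to the compression with $k=k_\ell$ and $\pi=1/8$, and to the merge with $k=2k_0$
and $\pi=2^{-\ell/2}/16$. Both bounds are at most $\xi\sigma^2k_\ell$, because
$2^{\ell/2}\sqrt{k_0k_\ell}=k_\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $q$ be the number of eigenvalues of $Z^TQQ^TZ$ that are smaller than
$1/(2\gamma)$, and let $\Pi_q$ project onto the corresponding eigenspace in
$\R^r$. Thus $q$ counts the directions missed by the pilot. The theorem follows
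from two lemmas, proved in the next two subsections.

\begin{lemma}\label{lem:pilot}
Fix $J\subset\{1,\dots,r\}$ and levels $(\ell_j)_{j\in J}$ such that
$k_{\ell_j}\tau_j^2\le2$. Then
\[
q\le\xi\zeta^2\Bigl\{r-|J|+\sum_{j\in J}\bigl(k_{\ell_j}\tau_j^2+\|T_{k_{\ell_j}}z_j\|^2\bigr)\Bigr\}.
\]
\end{lemma}

\begin{lemma}\label{lem:second}
For any fixed level $\ell$ and nonempty $J\subset\{1,\dots,r\}$,
\[
\sum_{j\in J}\dist^2(z_j,\Zh)\le\sum_{j\in J}\|T_{k_\ell}z_j\|^2
+\xi\zeta\Bigl\{\sum_{j\in J}k_\ell\tau_j^2+q\max_{j\in J}\sqrt{k_\ell}\,\tau_j\Bigr\}.
\]
\end{lemma}

For part (a), let $J=\{j:\epsilon_j<1\}$, and partition it into the sets
$J_g=\{j:2^{-g-1}\le\epsilon_j^2<2^{-g}\}$, $g\ge0$. Let $\ell(g)\le L$ be the
least level with $\rho^2\muh_{k_\ell+1}\le2^{-g}$. If $j\in J_g$ and $k$ attains
the minimum in \eqref{eq:rate}, then $\rho^2\muh_{k+1}\le2^{-g}$, so
$k_{\ell(g)}\le2k$. Together with \eqref{eq:tail}, this gives
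\[
k_{\ell(g)}\tau_j^2\le2\epsilon_j^2\le2^{1-g},\qquad
\|T_{k_{\ell(g)}}z_j\|^2\le2\epsilon_j^2\qquad\text{for }j\in J_g .
\]
Lemma~\ref{lem:pilot} now yields $q\le\xi\zeta^2\Rate(k_0)$. Apply
Lemma~\ref{lem:second} to each nonempty $J_g$ at level $\ell(g)$, and add the
results. The maxima that multiply $q$ are at most $2^{(1-g)/2}$, and these are
summable. We obtain
\begin{equation}\label{eq:master}
\Delta:=r-|J|+\sum_{j\in J}\dist^2(z_j,\Zh)\le\xi\zeta\{\Rate(k_0)+q\}\le\xi\zeta^3\Rate(k_0).
\end{equation}
By (C2), the projection onto $\spn\{z_j:j\in J\}$ is dominated by
$\gamma\sum_{j\in J}z_jz_j^T$. The orthogonal complement of this span in $\Zs$ has
dimension $r-|J|$. Hence $\dHS^2(\Zh,\Zs)\le2\gamma\Delta$. The bound in
expectation follows from \eqref{eq:zeta} and the Cauchy--Schwarz inequality, and
the bound in probability from \eqref{eq:markov} and \eqref{eq:zeta}.

For part (b), let $k$ attain the minimum that defines $\eta_j$, and let $\ell_j$
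be the least level with $k_{\ell_j}\ge\min\{k,m\}$. Then
$k_{\ell_j}\tau_j^2+\|T_{k_{\ell_j}}z_j\|^2\le2\eta_j^2$. Lemma~\ref{lem:pilot}
with $J=\{1,\dots,r\}$, and Lemma~\ref{lem:second} with $J=\{j\}$, give
\[
q\le\xi_0\zeta^2\sum_j\eta_j^2,\qquad
\dist^2(z_j,\Zh)\le\xi_j\zeta\,(\eta_j^2+q\eta_j).
\]
The variables $\zeta,\xi_0,\dots,\xi_r$ are all bounded by a constant, except on
an event of probability at most $e^{-k_0}+(r+1)e^{-2k_0}\le2e^{-k_0}$. If $c$ is
small enough, the integer $q$ is then zero, and the claim follows.\qed

\subsubsection{Bounding the number of missed directions}

We prove Lemma~\ref{lem:pilot}. Here $D_i$ refers to the pilot sweep, in which
$\Omega_i=\omega_iI$. By \eqref{eq:sweep},
$\|D_iM\|^2\le\xi_i(\sigma^2k_i+t_i)$. For $j\in J$, write
\[
(I-QQ^T)z_j=z_j'+z_j'',\qquad
z_j'=\sum_{i\le\ell_j}D_iMa_j,\qquad z_j''=\sum_{i>\ell_j}D_iz_j ,
\]
so that $\|z_j''\|\le\|T_{k_{\ell_j}}z_j\|$. If $v\in\R^r$ is supported on $J$,
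the orthogonality of the $D_i$ and \eqref{eq:dual} give
\[
\Bigl\|\sum_jv_jz_j'\Bigr\|^2=\sum_i\Bigl\|D_iM\sum_{j:\ell_j\ge i}v_ja_j\Bigr\|^2
\le\sum_j\chi_jv_j^2,\qquad
\chi_j:=\frac{\zeta}{Ns_j^2}\sum_{i\le\ell_j}\xi_i(\sigma^2k_i+t_i).
\]
The numbers $k_i$ and $t_i$ grow geometrically. So \eqref{eq:convert} and the
assumption $k_{\ell_j}\tau_j^2\le2$ imply
$\chi_j^2\le\xi\zeta^2k_{\ell_j}\tau_j^2$.

Let $J'=\{j\in J:\chi_j\le1/(8\gamma)\}$. The vectors in $\Ra(\Pi_q)$ supported on
$J'$ form a space of dimension at least $q-(r-|J'|)$. For a unit vector $v$ in
this space, (C2) gives $\|(I-QQ^T)Zv\|^2\ge1/(2\gamma)$, while
$\|\sum_jv_jz_j'\|^2\le1/(8\gamma)$. By the triangle inequality,
$\|\sum_jv_jz_j''\|^2\ge1/(8\gamma)$. The dimension of the space is therefore at
most $8\gamma\sum_{j\in J}\|z_j''\|^2$. Since
$|J\setminus J'|\le\sum_{j\in J}(8\gamma\chi_j)^2$, we conclude that
\[
q\le r-|J|+64\gamma^2\sum_{j\in J}\chi_j^2+8\gamma\sum_{j\in J}\|T_{k_{\ell_j}}z_j\|^2 .
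\]
This proves the lemma.\qed

\subsubsection{Bounding the error of the second sweep}

We prove Lemma~\ref{lem:second}. Now $D_i$ refers to the second sweep. Put
$V=M^TQ$ and $H_0=VV^T$. In matrix expressions, a scalar stands for that multiple
of the identity.

\emph{Step 1: the estimated scores.} By Lemma~\ref{lem:copy},
$\mathcal U=\Ra(V+F)$ with $F=E^TQ+\sigma'G^TQ$, where $G$ is independent of
$(M,Q)$. Let $P$ project onto $\Ra(M^T)$. By \eqref{eq:gauss},
$\|F\|^2\le\xi\sigma^2N$ and $\|PF\|^2\le\xi\sigma^2k_0$. Given $x\in\Ra(M^T)$,
set $v=(V^TV+\sigma^2N)^{-1}V^Tx$ and
\[
\varphi:=x^TH_0(H_0+\sigma^2N)^{-1}x=\langle x,Vv\rangle=\|Vv\|^2+\sigma^2N\|v\|^2 .
\]
Since $(V+F)v\in\mathcal U$,
\[
\varphi=\langle P_{\mathcal U}x,(V+F)v\rangle-\langle x,PFv\rangle
\le\xi\bigl(\|P_{\mathcal U}x\|+\sqrt{k_0/N}\,\|x\|\bigr)\sqrt\varphi ,
\]
with $\xi$ not depending on $x$. Now $k_0/N\le3\omega_i$, and
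$x^T\Omega_ix\ge\max\{\|P_{\mathcal U}x\|^2,\omega_i\|x\|^2\}$. Thus the matrix
$\Lambda_i:=H_0(H_0+\sigma^2N)^{-1}+\omega_i$ satisfies
$x^T\Lambda_ix\le\xi\,x^T\Omega_ix$ on $\Ra(M^T)$. Taking $x=M^TD_iy$ and using
\eqref{eq:sweep}, we get $\|D_iM\Lambda_i^{1/2}\|^2\le\xi\sigma^2k_i$. Hence, for
all $a\in\R^N$ simultaneously,
\begin{equation}\label{eq:level}
\|D_iMa\|^2\le\xi\sigma^2k_i\,a^T\Lambda_i^{-1}a
\le\xi\bigl\{\sigma^2k_i\|a\|^2+t_i^2\,a^T(H_0+t_i)^{-1}a\bigr\}.
\end{equation}
The second inequality is immediate if $\omega_i=1$. Otherwise
$t_i=\omega_i\sigma^2N$ and $t_i^2=\sigma^4Nk_i$, and it follows from the scalar
bound
\[
\Bigl(\frac h{h+\sigma^2N}+\omega_i\Bigr)^{-1}\le\frac{h+\sigma^2N}{h+t_i}
\le1+\frac{\sigma^2N}{h+t_i},\qquad h\ge0 .
\]
For $i\le\ell$, we have $t_i^2/(h+t_i)\le2^{(i-\ell)/2}t_\ell^2/(h+t_\ell)$. Sum
\eqref{eq:level} over $i\le\ell$, and use \eqref{eq:sweep} for the levels
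$i>\ell$. Writing $t=t_\ell$, we find that for all $j$,
\begin{equation}\label{eq:point}
\dist^2(z_j,\Zh)\le\|T_{k_\ell}z_j\|^2
+\xi\bigl\{\sigma^2k_\ell\|a_j\|^2+t^2a_j^T(H_0+t)^{-1}a_j\bigr\}.
\end{equation}
By \eqref{eq:dual} and \eqref{eq:convert},
$\sigma^2k_\ell\|a_j\|^2\le3\zeta k_\ell\tau_j^2$. It remains to bound the last
term.

\emph{Step 2: the missed directions.} Put $H=BS^2B^T/(2\gamma)$ and
$H'=BS\Pi_qSB^T/(2\gamma)$. Since $Z^TQQ^TZ\succeq(I-\Pi_q)/(2\gamma)$, we have
$H_0\succeq H-H'\succeq0$. Therefore
\[
(H_0+t)^{-1}\preceq(H+t)^{-1}+\Upsilon,\qquad
\Upsilon:=(H-H'+t)^{-1}-(H+t)^{-1}.
\]
The matrix $\Upsilon$ has rank at most $q$, and $0\preceq\Upsilon\preceq1/t$. So
$\tr\Upsilon\le q/t$, and \eqref{eq:dual} and \eqref{eq:convert} give
\begin{equation}\label{eq:rank}
\sum_{j\in J}t^2a_j^T\Upsilon a_j\le qt\,\Bigl\|\sum_{j\in J}a_ja_j^T\Bigr\|
\le q\zeta\max_{j\in J}\sqrt{3k_\ell}\,\tau_j .
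\end{equation}

\emph{Step 3: the main term.} The variational formula for ridge regression reads
\[
a^T(H+t)^{-1}a=\min_{v\in\R^r}\bigl\{2\gamma\|v\|^2+\|a-BSv\|^2/t\bigr\}.
\]
For $a=a_j$, choose $v=e_j/(Ns_j^2)$. Then
$a_j-BSv=B(B^TB)^{-1}(I-B^TB/N)e_j/s_j$. By \eqref{eq:gauss},
$\|I-B^TB/N\|^2\le\xi k_0/N$. Consequently,
\begin{equation}\label{eq:ridge}
t^2a_j^T(H+t)^{-1}a_j\le\frac{2\gamma t^2}{N^2s_j^4}+\frac{\xi\zeta\,tk_0}{N^2s_j^2}
\le\xi\zeta k_\ell\tau_j^2 .
\end{equation}
The last step uses $tk_0/N\le\sqrt3\,\sigma^2k_\ell$ and \eqref{eq:convert}. Sum
\eqref{eq:point} over $j\in J$, and insert \eqref{eq:rank} and \eqref{eq:ridge}.
This proves the lemma.\qed

\section{Discussion}\label{sec:disc}

Up to constants, estimating the principal subspace in model \eqref{eq:model} is as
hard as $r$ separate estimation problems over an ellipsoid, at the noise levels
$\tau_1,\dots,\tau_r$. There is no further charge for the spread of the signal
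strengths, or for not knowing the radius, the strengths and the noise level. In
$L^2$ there is one more term, which depends on the first $r$ eigenvalues of the
nullspace of the sampling operator.

Some questions remain open. Our upper bounds concern a new estimator, and they do
not decide whether the $M$-estimator of~\cite{AW12} attains the same rates. The
constants have not been optimized, and the construction of the copies relies on
Gaussian noise. The lower bounds exclude radii so small that
$\rho^2\muh_{2r}<4b$. Finally, it would be useful to allow infinitely many further
components beyond the $r$ that are estimated.

\appendix

\section{Proof of function-based rates}

We prove Theorem~\ref{thm:func}. Suppose that a linear map $\Psi:\R^m\to L^2$ is
injective with $\|\Psi\|^2\le b$, and that
\begin{equation}\label{eq:split}
f_j=\Psi z_j+f_j'+f_j'',\qquad\dim\spn\{f_j'\}\le i,\qquad\|f_j''\|_{L^2}^2\le\delta .
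\end{equation}
Take $J$ and $\Delta$ from \eqref{eq:master}. The vectors $v$ supported on $J$
with $\sum_jv_jf_j'=0$ form a subspace of $\R^r$ of codimension at most $r-|J|+i$.
Compute the Hilbert--Schmidt norm of $v\mapsto(I-P_{\Psi\Zh})\sum_jv_jf_j$
separately on this subspace and on its orthogonal complement. This gives
\[
\tfrac12\dHS^2(\Psi\Zh,\Fs)\le r-|J|+i+\sum_{j\in J}\dist_{L^2}^2(\Psi z_j+f_j'',\Psi\Zh)
\le2b\Delta+i+2r\delta .
\]
In view of \eqref{eq:master}, it remains to verify \eqref{eq:split}.

For part (a), condition (N1) says that $\|\Psi_0\|^2\le b$. The function
$f_j-\Psi_0z_j$ lies in $\Ker\Phi$ and has $\Hil$-norm at most $\rho$. Let $f_j'$
be its component along the eigenvectors for $\nu_1,\dots,\nu_i$. Then
\eqref{eq:split} holds with $\delta=\rho^2\nu_{i+1}$. Minimize over $i$, and
recall that the loss is at most $2r$.

For part (b), we have
\[
\|\Phi\Psi_\lambda z\|^2+\lambda\|\Psi_\lambda z\|_\Hil^2=z^TK(K+\lambda)^{-1}z\le\|z\|^2,
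\]
so $\|\Psi_\lambda\|^2\le b$. The residual
$f_j''=f_j-\Psi_\lambda z_j=\lambda(\Phi^*\Phi+\lambda)^{-1}f_j$ satisfies
\[
\|\Phi f_j''\|^2+\lambda\|f_j''\|_\Hil^2
=\lambda^2\langle f_j,(\Phi^*\Phi+\lambda)^{-1}f_j\rangle_\Hil\le\lambda\rho^2 .
\]
Thus \eqref{eq:split} holds with $i=0$ and $\delta=b\lambda\rho^2$.\qed

\section{Proof of lower bounds}

We prove Theorem~\ref{thm:lower}. The estimation term comes from Assouad's method.
As in~\cite{VL13}, we embed a set of perturbations in the Stiefel manifold. Our
embedding is triangular, so that perturbing one component never moves a stronger
one.

Let $g_1,\dots,g_m$ be obtained from $\Phi^*u_1,\dots,\Phi^*u_m$ by
Gram--Schmidt orthonormalization in $L^2$. If $f\in\spn\{g_1,\dots,g_k\}$, then
$\Phi f\in\spn\{u_1,\dots,u_k\}$, and (N2) gives
\begin{equation}\label{eq:bern}
\|f\|_\Hil^2=\|\Phi f\|_K^2\le b\|f\|_{L^2}^2/\muh_k .
\end{equation}

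\begin{lemma}\label{lem:chol}
Let $R$ and $R'$ be upper triangular, with positive diagonals and singular values
in $[\sqrt3/2,1]$. Then
\[
\|R-R'\|_\HS\le\tfrac43\min\bigl\{\|R^TR-R'^TR'\|_\HS,\ \|RR^T-R'R'^T\|_\HS\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $R_t^TR_t=\Theta_t$ be the Cholesky factorization along the segment from
$R^TR$ to $R'^TR'$. The matrix $X=\dot R_tR_t^{-1}$ is upper triangular, and
$X+X^T=R_t^{-T}\dot\Theta_tR_t^{-1}$. Hence
$\|\dot R_t\|_\HS\le\|X\|_\HS\le\|X+X^T\|_\HS\le\frac43\|\dot\Theta_t\|_\HS$.
Integrating gives the first bound. The second follows by transposing and reversing
the order of the coordinates.
\end{proof}

\subsection{The estimation term}

\emph{Construction.} Take $k_0=r$ in \eqref{eq:rate}, and let $p_j$ be the largest
$k$ with $\rho^2\muh_k\ge\epsilon_j^2/2$. Then $2r\le p_j\le m$. Taking $k=p_j$ in
\eqref{eq:rate} shows that $p_j\tau_j^2\ge\epsilon_j^2/2$. Let $\delta>0$ be a
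small constant depending only on $b$, and put
\[
h_j^2:=\frac{\delta^2\epsilon_j^2}{p_j-r}\le\min\{\delta^2/r,\ 4\delta^2\tau_j^2\}.
\]
For a sign array $\theta=(\theta_{kj}:j\le r,\ k\le p_j-r)$, let $\Gamma_\theta$
be the $(m-r)\times r$ matrix with entries $h_j\theta_{kj}$ in these positions and
zeros elsewhere. Call $\theta$ \emph{good} if $\|\Gamma_\theta\|\le1/2$.

At least three quarters of the arrays are good. To see this, draw $\theta$
uniformly and fix a unit vector $v$. The coordinates of $\Gamma_\theta v$ are
independent and sub-Gaussian, with variance proxies $\varsigma_k\le\delta^2/r$
whose sum is at most $\delta^2$. For $\lambda=r/(4\delta^2)$, it follows that
\[
\E\exp(\lambda\|\Gamma_\theta v\|^2)\le\prod_k(1-2\lambda\varsigma_k)^{-1/2}\le e^{r/2}.
\]
A $1/2$-net of the sphere then gives
$\Prob[\|\Gamma_\theta\|>1/2]\le5^re^{r/2-r/(64\delta^2)}\le1/4$.

For good $\theta$, let $R_\theta$ be the upper triangular Cholesky factor with
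$R_\theta^TR_\theta=I-\Gamma_\theta^T\Gamma_\theta$, and set
\[
[f_1^\theta\cdots f_r^\theta]=[g_1\cdots g_m]\begin{pmatrix}R_\theta\\ \Gamma_\theta\end{pmatrix}.
\]
These functions are orthonormal in $L^2$. By \eqref{eq:bern},
\[
\|f_j^\theta\|_\Hil\le\sqrt{b/\muh_r}+\delta\epsilon_j\sqrt{b/\muh_{p_j}}
\le\rho/2+\delta\rho\sqrt{2b}\le\rho .
\]
By (N1) and (N2), their samples satisfy $b^{-1}I\preceq Z_\theta^TZ_\theta\preceq bI$.
So the family belongs to $\mathcal P$.

\emph{Separation.} Let $\mathfrak F_\theta$ and $\mathfrak Z_\theta$ be the
corresponding subspaces. In the basis $(g_k)$, the projection onto
$\mathfrak F_\theta$ has the blocks $R_\theta R_\theta^T$ and
$\Gamma_\theta R_\theta^T$. Lemma~\ref{lem:chol} therefore gives
$\|R_\theta-R_{\theta'}\|_\HS\le\frac43\dHS(\mathfrak F_\theta,\mathfrak F_{\theta'})$.
Moreover,
\[
(\Gamma_\theta-\Gamma_{\theta'})R_\theta^T
=(\Gamma_\theta R_\theta^T-\Gamma_{\theta'}R_{\theta'}^T)+\Gamma_{\theta'}(R_{\theta'}-R_\theta)^T .
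\]
It follows that
\begin{equation}\label{eq:sep}
\|\Gamma_\theta-\Gamma_{\theta'}\|_\HS\le2\,\dHS(\mathfrak F_\theta,\mathfrak F_{\theta'})
\le2b\,\dHS(\mathfrak Z_\theta,\mathfrak Z_{\theta'}).
\end{equation}
For the last step, (N1) gives
$\sum_j\dist_{L^2}^2(f_j^\theta,\mathfrak F_{\theta'})
\le b\|(I-P_{\mathfrak Z_{\theta'}})Z_\theta\|_\HS^2$, and $\|Z_\theta\|^2\le b$.

\emph{Divergence.} Suppose that two good arrays differ only in position $(k,j)$.
Write $Z$ and $Z'$ for their sampled matrices, and $X=Z'-Z$. Column $i$ of a
Cholesky factor depends only on the leading $i\times i$ block of the matrix being
factored. So the first $j-1$ columns of $X$ vanish. Lemma~\ref{lem:chol} and (N2)
give $\|X\|_\HS^2\le12bh_j^2$.

Let $\Sigma=\sigma^2I+ZS^2Z^T$, and define $\Sigma'$ likewise. The sum of the two
Kullback--Leibler divergences between the laws of the data is
$\frac n2\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\|_\HS^2$. We have
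$\Sigma'-\Sigma=XS^2Z'^T+ZS^2X^T$. Also $\Sigma\succeq\sigma^2I$ and
\[
Z^T\Sigma^{-1}Z=\bigl(\sigma^2(Z^TZ)^{-1}+S^2\bigr)^{-1}\preceq b\,(\sigma^2I+S^2)^{-1},
\]
and the same bounds hold for $(Z',\Sigma')$. The sum of the divergences is
therefore at most
\[
2b\sum_{i\ge j}\|Xe_i\|^2/\tau_i^2\le24b^2h_j^2/\tau_j^2\le96b^2\delta^2,
\]
because $\tau_i\ge\tau_j$ for $i\ge j$. By Pinsker's inequality, the total
variation distance is at most $1/2$ when $\delta$ is small.

\emph{Conclusion.} Given an estimator of either subspace, let $\widehat\theta$ be
the good array whose subspace is closest to it. By \eqref{eq:sep} and the triangle
inequality, its loss is at least
$c\sum_{k,j}h_j^2\mathbf 1\{\widehat\theta_{kj}\ne\theta_{kj}\}$. In each
direction $(k,j)$, at least half of the edges of the cube have two good endpoints.
On each such edge, the two probabilities of misestimating $\theta_{kj}$ have sum
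at least $1/2$. The average risk over good arrays is thus at least
\[
\frac c8\sum_j(p_j-r)h_j^2=\frac{c\delta^2}{8}\,\Rate(r).
\]

\subsection{The approximation term}

Assume $\App>0$, and put $i=\lceil\App/2\rceil\le r$. Using the index $i-1$ in
\eqref{eq:App} shows that $r\rho^2\nu_i\ge\App/2$. Let
$F_1=[\phi_1\cdots\phi_i]$ consist of $L^2$-orthonormal eigenfunctions in
$\Ker\Phi$ for $\nu_1,\dots,\nu_i$. Let $F_0$ consist of $r$ functions in
$\spn\{g_1,\dots,g_{2r}\}$ that are orthonormal in $L^2$ and $L^2$-orthogonal to
all the $\phi_l$. Choose $O\in\R^{r\times i}$ with orthonormal columns and squared
row norms at most $2i/r$. Normalized indicators of disjoint sets of size
$\lfloor r/i\rfloor$ will do. With $h^2=\App/(16i)\le1/8$, define
\[
F_\pm=F_0(I-h^2OO^T)^{1/2}\pm hF_1O^T .
\]
Both families are orthonormal in $L^2$. In each column, the first summand has
$\Hil$-norm at most $\rho/2$, by \eqref{eq:bern}. The second has squared
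$\Hil$-norm at most $2ih^2/(r\nu_i)\le\rho^2/4$. The two families have the same
sampled matrix $Z$, and $Z^TZ\succeq(1-h^2)b^{-1}I\succeq\gamma^{-1}I$. So both
lie in $\mathcal P$, and they generate the same law for the data.

Their matrix of $L^2$ inner products is $I-2h^2OO^T$. The squared distance between
their spans is therefore $8ih^2(1-h^2)\ge7\App/16$, and every estimator has risk
at least $7\App/64$ at one of them. Together with the bound on the estimation
term, this proves Theorem~\ref{thm:lower}.\qed

\begin{thebibliography}{99}

\bibitem{AW12} A. A. Amini and M. J. Wainwright (2012). Sampled forms of
functional PCA in reproducing kernel Hilbert spaces. \emph{Ann. Statist.}
\textbf{40} 2483--2510.

\bibitem{BPRR25} R. Belhakem, F. Picard, V. Rivoirard and A. Roche (2025). Minimax
estimation of functional principal components from noisy discretized functional
data. \emph{Scand. J. Stat.} arXiv:2110.12739.

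\bibitem{BPRR26} N. Bourarach, F. Picard, V. Rivoirard and A. Roche (2026).
Minimax estimation of functional principal components from noisy discretized
functional data: the case of smooth processes. arXiv:2605.06417.

\bibitem{CLM21} T. T. Cai, H. Li and R. Ma (2021). Optimal structured principal
subspace estimation: metric entropy and minimax rates. \emph{J. Mach. Learn. Res.}
\textbf{22}. arXiv:2002.07624.

\bibitem{CMW13} T. T. Cai, Z. Ma and Y. Wu (2013). Sparse PCA: optimal rates and
adaptive estimation. \emph{Ann. Statist.} \textbf{41} 3074--3110.

\bibitem{CT01} L. Cavalier and A. B. Tsybakov (2001). Penalized blockwise Stein's
method, monotone oracles and sharp adaptive estimation. \emph{Math. Methods
Statist.} \textbf{10} 247--282.

\bibitem{DS01} K. R. Davidson and S. J. Szarek (2001). Local operator theory,
random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach
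Spaces}, Vol. I, 317--366. North-Holland.

\bibitem{DLM90} D. L. Donoho, R. C. Liu and B. MacGibbon (1990). Minimax risk over
hyperrectangles, and implications. \emph{Ann. Statist.} \textbf{18} 1416--1437.

\bibitem{HMT11} N. Halko, P.-G. Martinsson and J. A. Tropp (2011). Finding
structure with randomness: probabilistic algorithms for constructing approximate
matrix decompositions. \emph{SIAM Rev.} \textbf{53} 217--288.

\bibitem{HMW06} P. Hall, H.-G. M\"uller and J.-L. Wang (2006). Properties of
principal component methods for functional and longitudinal data analysis.
\emph{Ann. Statist.} \textbf{34} 1493--1517.

\bibitem{IO16} M. A. Iwen and B. W. Ong (2016). A distributed and incremental SVD
algorithm for agglomerative data analysis on large networks. \emph{SIAM J. Matrix
Anal. Appl.} \textbf{37} 1699--1718.

\bibitem{LM00} B. Laurent and P. Massart (2000). Adaptive estimation of a
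quadratic functional by model selection. \emph{Ann. Statist.} \textbf{28}
1302--1338.

\bibitem{N00} A. Nemirovski (2000). Topics in non-parametric statistics. In
\emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Lecture
Notes in Math. \textbf{1738}. Springer.

\bibitem{RS05} J. O. Ramsay and B. W. Silverman (2005). \emph{Functional Data
Analysis}, 2nd ed. Springer.

\bibitem{VL13} V. Q. Vu and J. Lei (2013). Minimax sparse principal subspace
estimation in high dimensions. \emph{Ann. Statist.} \textbf{41} 2905--2947.

\bibitem{W22} M. Wahl (2022). Lower bounds for invariant statistical models with
applications to principal component analysis. \emph{Ann. Inst. Henri Poincar\'e
Probab. Stat.} arXiv:2005.06869.

\bibitem{YY26} S. Yan and F. Yao (2026). Functional principal component analysis:
minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

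\bibitem{ZWY25} H. Zhou, D. Wei and F. Yao (2025). Theory of functional principal
component analysis for discretely observed data. \emph{Ann. Statist.}
arXiv:2209.08768.

\end{thebibliography}
\end{document}
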